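# How Dense Must a Graph Be for Bisection to Have an Approximation Scheme?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $(\log n)^{o(1)}$, the minimum degree at which graph bisection has a randomized polynomial time approximation scheme, assuming that 3SAT on formulas of size $s$ requires randomized time $2^{s^{1-o(1)}}$.

For graphs of minimum degree $d$, we give a randomized algorithm that finds an exact bisection of value within $1+\epsilon$ of the optimum in time $2^{O((n/d)(\log(2n/d)+\epsilon^{-2}))}n^{O(1)}$. This is polynomial once $d\ge n\log\log n/\log n$.

The converse rests on our main theorem, a reduction of almost linear size. For every $\beta>0$, it maps 3SAT to bisection in 16-regular graphs with $O(s^{1+\beta})$ vertices, with a constant gap that depends on $\beta$. Under the assumption on 3SAT, there is therefore no polynomial time approximation scheme at minimum degree $n/(\log n)^{1+\beta}$. On bounded-degree graphs there is no approximation scheme even in time $2^{n^{1-\beta}}$.

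## 1 Introduction

Arora, Karger and Karpinski [AKK95] showed that many $\mathcal{NP}$-hard problems have polynomial time approximation schemes (PTASs) on dense instances. Their method, *exhaustive sampling*, tries every placement of a small random set of vertices and infers from it where the others belong. They closed with two questions. Can the method be carried to sparser instances? And is graph bisection hard to approximate in general?

The second question now has qualitative answers, surveyed below. These do not tell us where the method must stop. Sampling in a graph of minimum degree $d$ needs about $n/d$ vertices, so it cannot run in polynomial time much below $d=n/\log n$. To show that no other method does better, we must show that approximating a bisection of a sparse graph is almost as slow as trying all bisections. A reduction from 3SAT that produces $s^C$ vertices gives only a time bound near $2^{n^{1/C}}$, and rules out a PTAS only near degree $n/(\log n)^C$. We need $C$ arbitrarily close to 1.

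This paper gives such a reduction, together with a matching algorithm.

### 1.1 Our Results

All input graphs are simple and unweighted. We consider three problems from [AKK95].

**BISECTION:** Split the vertices into two sets of equal size, cutting as few edges as possible.

**SEPARATOR:** The same, except that each set need only contain a third of the vertices.

**DENSE-$k$-SUBGRAPH:** Find $k$ vertices that span as many edges as possible.

**Theorem 1.1** *For $0<\epsilon\le1$, BISECTION and SEPARATOR on graphs of minimum degree $d\ge1$ can be approximated within $1+\epsilon$, with probability at least $2/3$, in time*
$$2^{O((n/d)(\log(2n/d)+\epsilon^{-2}))}\,n^{O(1)}.$$
*The balance constraint is met exactly. In particular, both problems have randomized PTASs when $d\ge n\log\log n/\log n$.*

The *size* of a formula is its number of variables plus its number of clauses. Our main theorem is unconditional.

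**Theorem 1.2** *For every $\beta>0$ there are $\gamma>0$ and a deterministic polynomial time algorithm with the following behavior. Given a 3-CNF formula of size $s$, it outputs a number $K$ and a 16-regular graph on $n=O(s^{1+\beta})$ vertices. If the formula is satisfiable, the minimum bisection is at most $K$. Otherwise it is at least $K+\gamma n$.*

To draw conclusions about running time we use the Satisfiability Hypothesis [SH90, BDF+26], in the following randomized form.

**Hypothesis 1.3** *There is no $\beta>0$ for which a bounded-error randomized algorithm decides 3SAT on formulas of size $s$ in time $O(2^{s^{1-\beta}})$.*

**Theorem 1.4** *Assume Hypothesis 1.3. For every $\beta\in(0,1)$ there is $\epsilon>0$ such that no randomized algorithm approximates BISECTION, SEPARATOR or DENSE-$(n/2)$-SUBGRAPH within $1+\epsilon$*

*(a) in time $O(2^{n^{1-\beta}})$, or*

*(b) in polynomial time on graphs of minimum degree at least $n/(\log n)^{1+\beta}$.*

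*For BISECTION and DENSE-$(n/2)$-SUBGRAPH, part (a) holds on 16-regular graphs.*

Under the hypothesis, then, the threshold for BISECTION and SEPARATOR is $n/(\log n)^{1+o(1)}$.

The reduction starts from the classical trick discussed at the end of [AKK95]. Complementing a graph turns maximum bisection into minimum bisection, because every bisection cuts the complete graph equally. The trick destroys the gap, because the complete graph has too many edges. We replace the complete graph by a sparse expander, and the edges by longer parity constraints.

For signs $\sigma_1,\dots,\sigma_\tau$, the quantity $\pm\prod\sigma_l+\frac12(\sum\sigma_l)^2$ is a convex function of $\sum\sigma_l$, and this lets us express it by cuts. Suppose that any two positions of a random constraint behave almost like independent positions. Then, on a balanced assignment, the squared term cannot gain much on average. The parity term decides the outcome.

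So we need a hard system of parity constraints that has almost linear size and mixes in this way. We obtain it by encoding an assignment, at almost no loss in length, as a function that has bounded degree along the edges of an expander.

### Related Work

The best published approximation ratio for general BISECTION that we know of is $O(\log n)$ [Räc08]. Feige [Fei02] ruled out a PTAS under an assumption on random 3SAT. Khot [Kho06] did so under a worst-case assumption, using a mixing PCP of subexponential size.

A recent preprint proves that uniform sparsest cut is $\mathcal{NP}$-hard to approximate within every constant [OAI26]. Further preprints give constant-factor hardness for related cut and layout problems [Bon26] and for DENSE-$k$-SUBGRAPH [DkS26]. We do not claim the mere $\mathcal{NP}$-hardness of approximation as new. The contribution of Theorem 1.2 is its size bound, which we know for no earlier reduction. Bliznets et al. [BCK+20] *assumed* an exponential lower bound for approximate bisection in regular graphs. Theorem 1.4(a) derives an almost exponential one from a hypothesis on 3SAT.

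On the algorithmic side, Fotakis, Lampis and Paschos [FLP16] extended exhaustive sampling to sparser maximization problems. Deguchi, Kawarabayashi and Mori [DKM26] give efficient schemes for nearly balanced cuts at linear minimum degree. Guruswami and Sinop [GS11] obtain nearly balanced cuts in graphs with few small Laplacian eigenvalues. Our algorithm combines the linear program of [AKK95], two-stage sampling in the spirit of [KS09], and pipage rounding [AS04].

The reduction uses an idea of Mao [Mao26]: points of an algebraic curve supply an expanding set of directions along which determinants are affine. Minors also appear in the short PCPs of Gay and Jeronimo [GJ26]. Our test for vanishing on a grid follows [BS08]. Our low-degree test is analyzed by the local minimality method of [KKL16, DEL+22]. We also use two-phase routing [Val82], the recycling of randomness along expander walks [INW94], and the replacement of vertices by expanders [PY91].

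## 2 Approximating BISECTION

We prove Theorem 1.1 for cuts in which one side has a prescribed size $k$. Both problems follow. Let $A$ be the adjacency matrix and $d_u$ the degree of $u$. Extend the cut function to $[0,1]^n$ by
$$f(x)=\sum_{uv\in E}(x_u+x_v-2x_ux_v)=\sum_u d_ux_u-x^TAx .$$

**Lemma 2.1 (Rounding)** *Given $x\in[0,1]^n$ with $\sum x_u=k$, we can find a $0,1$ vector with the same sum and value at most $(1+1/d)f(x)$.*

**Proof:** The term of $f$ for an edge $uv$ equals $x_u(1-x_u)+x_v(1-x_v)+(x_u-x_v)^2$. Hence $f^+(x)=f(x)+\sum_u x_u(1-x_u)$ is at most $(1+1/d)f(x)$.

Add $a$ to one fractional coordinate $x_u$ and subtract it from another, $x_v$. The coefficient of $a^2$ in $f^+$ is $2A_{uv}-2\le0$. So we can make one of the two coordinates integral without increasing $f^+$. Repeat until all are integral. ■

**Proof of Theorem 1.1:** Let $x^*$ be an optimal $0,1$ vector, of value $\mathrm{OPT}$. If $\mathrm{OPT}=0$, a subset-sum computation on the components finds a solution. Otherwise we try all possible values, so assume $\mathrm{OPT}$ is known. Put
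$$p_1=\frac8d\ln\frac{1000n^2}{d^2},\qquad p_2=\frac{90}{\epsilon^2d}.$$
If either exceeds 1, brute force meets the time bound.

Otherwise draw independent samples $T_1,T_2$, including each vertex in $T_i$ with probability $p_i$. Give up if a sample exceeds 20 times its expected size, which happens with probability at most $1/10$. Try all labelings of the samples and output the best cut found. We analyze the labeling that agrees with $x^*$.

*Step 1: a rough solution.* Call $u$ *safe* if $x^*$ cuts at most a quarter of its edges. The unsafe vertices have total degree at most $8\,\mathrm{OPT}$. Let $y_u$ be the majority label among the neighbors of $u$ in $T_1$.

For safe $u$, let $X$ be the number of sampled neighbors on the opposite side from $u$, minus the number on its own side. Then
$$\Pr[X\ge0]\le \mathbb E\,3^{X/2}\le e^{p_1d_u(\sqrt3/2-1)}\le e^{-p_1d/8}=\frac{d^2}{1000n^2}.$$
So with probability at least $9/10$, the mislabeled vertices have total degree at most $8\,\mathrm{OPT}+d^2/100$.

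If $\mathrm{OPT}<d^2/100$, there are fewer than $d/10$ mislabeled vertices. In that case replace each $y_u$ by the majority of $y$ over all neighbors of $u$. This labels every safe vertex correctly. In both cases $z^*=x^*-y$ satisfies
$$\sum_u d_u|z^*_u|\le9\,\mathrm{OPT}.$$

*Step 2: estimating the correction.* Let $g_u$ be the sum of $z_v^*/p_2$ over the neighbors $v$ of $u$ in $T_2$. Its mean is $(Az^*)_u$. Summing variances gives
$$\mathbb E\sum_u\frac{(g_u-(Az^*)_u)^2}{d_u}\le\frac{\sum_v d_v|z^*_v|}{p_2d}\le\frac{\epsilon^2\mathrm{OPT}}{10}.$$
With probability at least $9/10$ the sum is at most $\epsilon^2\mathrm{OPT}$.Write $a_+=\max(a,0)$, and note that $(|a|-\epsilon d_u)_+\le a^2/(4\epsilon d_u)$. So $x^*$ satisfies the following constraints on $x\in[0,1]^n$, where $z=x-y$:
$$\sum x_u=k,\qquad \sum d_u|z_u|\le 9\,\mathrm{OPT},\qquad \sum\big(|g_u-(Az)_u|-\epsilon d_u\big)_+\le\epsilon\,\mathrm{OPT}.$$

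*Step 3: a linear program.* The function $f(x)+z^TAz-z^Tg$ is affine in $x$. Minimize it subject to these constraints by linear programming. On the feasible region it differs from $f$ by $|z^T(Az-g)|\le10\epsilon\,\mathrm{OPT}$. The solution therefore has $f(x)\le(1+20\epsilon)\mathrm{OPT}$.

Apply Lemma 2.1, note that $d\ge90/\epsilon^2$, and rescale $\epsilon$. The total failure probability is at most $3/10$. ■

## 3 Functions of Low Degree Along an Expander

Fix an integer $c\ge2$ and a power of two $\ell>100(c+7)$. Let $\kappa$ be a power of $\ell$. Let $\mathbb F$ be the field with $q$ elements, where $q$ is a power of $\ell^2$ that is sufficiently large in terms of $c$. Eventually $q$ will be bounded and $\kappa=\Theta(\log s)$. Put
$$h=\lceil q^{1-1/c}\rceil,\qquad D=5(c+1)h,$$
so that $4D<q/4$. Write $\chi(z)=(-1)^{\mathrm{Tr}\,z}$, where $\mathrm{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$.

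We use two published constructions.

**Curves** [GS96, SAK+01]. For each $\kappa=\ell^i$ there is a curve over $\mathbb F_{\ell^2}$ of genus at most $\kappa$, with a rational point $P_\infty$ and $N=(\ell-1)\kappa$ further rational points $P_1,\dots,P_N$. Let $\mathcal L(u)$ be the space of functions whose only pole is at $P_\infty$, of order at most $u$. For $u<N$, the values of a basis of $\mathcal L(u)$ at the $P_i$ can be computed in time polynomial in $\kappa$.

**Expanders** [Alo21]. For each even $\Delta\ge4$ and every sufficiently large number of vertices, one can construct in polynomial time a $\Delta$-regular graph whose nontrivial eigenvalues have absolute value at most $2\sqrt\Delta$.

### 3.1 Directions

**Lemma 3.1** *In time polynomial in $\kappa$ we can construct an $\mathbb F$-space $V$ of dimension $m\le(c+7)\kappa$, nonzero vectors $v_1,\dots,v_N\in V$, disjoint sets $S_0,\dots,S_c\subset[N]$ of size $\kappa$, and linear maps $M_j$ from $V$ to $S_j\times S_j$ matrices, such that:*

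*(a) every nonzero linear form vanishes on at most $N/100$ of the $v_i$;*

*(b) every $M_j(v_i)$ has rank at most one;*

*(c) for $a\in S_j$, the matrix $M_j(v_a)$ has a 1 in position $(a,a)$ and zeros elsewhere, and $M_{j'}(v_a)=0$ for $j'\ne j$.*

**Proof:** Extend scalars to $\mathbb F$. Let $V$ be the dual of $\mathcal L((c+6)\kappa)$, and let $v_i$ be evaluation at $P_i$. It is nonzero because the space contains the constants. A nonzero linear form on $V$ is a function with at most $(c+6)\kappa$ zeros, which gives (a).

Choose the $S_j$ arbitrarily. By the Riemann–Roch theorem, a function in $\mathcal L(u+2\kappa)$ can take prescribed values at any $u$ of the points. For $a\in S_j$, choose two functions equal to 1 at $P_a$:

- $\phi_a\in\mathcal L((c+3)\kappa)$, vanishing at the other points indexed by $S_0\cup\dots\cup S_c$;
- $\phi'_a\in\mathcal L(3\kappa)$, vanishing at the other points indexed by $S_j$.

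Define $M_j(x)_{ab}=x(\phi_a\phi'_b)$. Then $M_j(v_i)_{ab}=\phi_a(P_i)\phi'_b(P_i)$, which gives (b) and (c). ■

The unequal pole orders of $\phi_a$ and $\phi'_a$ are what keep the reduction small. By (c), the $(c+1)\kappa$ vectors $v_a$ with $a\in\bigcup S_j$ are independent. For large $c$, their span accounts for almost all of the dimension of $V$.

**Definition 3.2** *A scalar or vector valued function on $V$ has* degree at most $e$ along $I\subseteq[N]$ *if it agrees with a polynomial of degree at most $e$ on every line $x+\mathbb Fv_i$ with $i\in I$. We omit $I$ when $I=[N]$.*

By (b), every minor of $M_j(x)$ has degree at most 1. The degree of a product is at most the sum of the degrees of its factors.

### 3.2 Extension from a Grid

Let $U_j$ be the span of $\{v_a:a\in S_j\}$, and let $U=U_0\oplus\dots\oplus U_c$. The diagonal entries $t_a(x)=M_j(x)_{aa}$ are coordinates on $U$. The off-diagonal entries vanish on $U$.

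Fix $H\subset\mathbb F$ of size $h$. The *grid* is the set of points of $U$ with all coordinates in $H$. Grouping coordinates by the sets $S_j$ identifies the grid with $[B]^{c+1}$, where $B=h^\kappa$. A *$j$-fiber* is a set of grid points obtained by fixing all groups except the $j$th.

Let $g_1,\dots,g_m$ consist of a basis of the linear forms vanishing on $U$, together with the functions $Z(t_a)$, where $Z(t)=\prod_{\alpha\in H}(t-\alpha)$. They vanish on the grid and have degree at most $h$.

**Lemma 3.3 (Extension)** *There is a linear map $\varphi\mapsto\tilde\varphi$ extending functions from the grid to $V$, with the following properties.*

*(a) Constants extend to constants, and $\tilde\varphi$ has degree at most $D$. If $\varphi$ is constant on $j$-fibers, then $\tilde\varphi$ is invariant under translation by $U_j$.*

*(b) If $\varphi_1\varphi_2\varphi_3\varphi_4=0$ on the grid, then $\tilde\varphi_1\tilde\varphi_2\tilde\varphi_3\tilde\varphi_4=\sum_{i=1}^m g_iQ_i$ for functions $Q_i$ of degree at most $D$.*

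**Proof:** For $S\subseteq S_j$, let $p(S)$ be the principal minor of $M_j$ on $S$, with $p(\emptyset)=1$. A *term* is a product of $4h$ principal minors of each $M_j$. Its *exponent* $e$ records, for each $a$, the number $e_a$ of factors whose index set contains $a$. On $U$ the term equals $\prod t_a^{e_a}$.

For each exponent $e$, fix the term
$$[e]=\prod_{j=0}^c\prod_{u=1}^{4h}p(\{a\in S_j:e_a\ge u\}).$$
Write $\varphi$ as its unique interpolating polynomial with all exponents less than $h$, and replace each monomial by the corresponding $[e]$. This defines $\tilde\varphi$.

Each term used has fewer than $h$ nontrivial factors from each matrix, which gives the degree bound. If $\varphi$ is constant on $j$-fibers, no nontrivial minor of $M_j$ occurs, and the other matrices are unchanged by translations in $U_j$. This proves (a).

For (b), write $P\equiv P'$ if $P-P'=\sum g_iQ_i$ with all $Q_i$ of degree at most $D$. Expand $p(S)$ along row $a\in S$. Each off-diagonal entry is a linear combination of the $g_i$, and its cofactor is a minor. Hence
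$$p(S)\,R\equiv t_a\,p(S\setminus\{a\})\,R\tag{1}$$
whenever $R$ is a product of fewer than $D$ minors. All products below have at most $4(c+1)h+h<D$ factors, counting $t_a$ as a minor.

Using (1) forwards and then backwards, we can move an index $a$ from one factor to any other factor of the same matrix that lacks it. So every term with exponent $e$ is congruent to $[e]$.

Suppose $e_a\ge h$. Use (1) to extract $t_a^h$, and replace it by $t_a^h-Z(t_a)$, a polynomial of lower degree in $t_a$. Use (1) again to put the remaining powers of $t_a$ back into the vacated factors. The term is thus congruent to a combination of terms with smaller exponent sum.

The product in (b) is a combination of terms. By induction it is congruent to a combination of the $[e]$ with all $e_a<h$. That combination vanishes on the grid, so its coefficients are zero. ■

### 3.3 Distance and Testing

For real functions on $V$ we use the inner product given by the uniform distribution. Let $T_i$ be the orthogonal projection that averages over lines in direction $v_i$. Let $T_I$ be the average of the $T_i$ over $i\in I$.

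For a linear form $\xi$, the character $\chi(\xi(x))$ is an eigenfunction of $T_I$ with eigenvalue $\Pr_{i\in I}[\xi(v_i)=0]$. The nontrivial eigenvalues therefore lie in $[0,1/100]$ when $I=[N]$, and in $[0,1/50]$ when $|I|\ge N/2$.

**Lemma 3.4 (Distance)** *Let $|I|\ge N/2$. A nonzero function of degree at most $q/4$ along $I$ is nonzero on at least half of $V$.*

**Proof:** Let its support $S$ have density $\mu$. A line with direction in $I$ that meets $S$ has at least $3/4$ of its points in $S$. So $\frac34\mu\le\langle1_S,T_I1_S\rangle\le\mu^2+\mu/50$. ■

Call a line *bad* for a function if the function has degree more than $D$ on it.

**Lemma 3.5 (Testing)** *Let $F$ be a vector valued function on $V$. Suppose that at most a fraction $\varepsilon\le1/(200q)$ of the lines $x+\mathbb Fv_i$ are bad for $F$. Then $F$ differs on at most a fraction $8\varepsilon$ of $V$ from a function of degree at most $D$ along some $I$ with $|I|\ge N/2$.*

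**Proof:** Let $e_i(G)$ be the average, over lines in direction $v_i$, of the relative distance from $G$ to the nearest polynomial of degree at most $D$. Choose $G$ and $I$ to minimize
$$\frac1N\sum_{i\in I}e_i(G)+\frac18\,\mathrm{dist}(F,G)+\frac{N-|I|}{100qN}.\tag{2}$$
The choice $(F,[N])$ shows that the minimum is at most $\varepsilon$. So $\mathrm{dist}(F,G)\le8\varepsilon$ and $|I|\ge N/2$.

For $i\in I$, let $E_i$ be the union of the lines in direction $v_i$ that are bad for $G$, and let $\mu_i$ be its density. Removing $i$ from $I$ does not decrease (2), so $\mu_i\le qe_i(G)\le1/100$. Suppose, for a contradiction, that $\mu=\mathbb E_{i\in I}\,\mu_i$ is positive.

Put $w=\mathbb E_{i\in I}1_{E_i}$ and $u=w-\mu$. Since $T_i1_{E_i}=1_{E_i}$, the Cauchy–Schwarz inequality gives
$$\|u\|^2=\mathbb E_i\langle1_{E_i},T_iu\rangle\le\sqrt{\mu\,\langle u,T_Iu\rangle}\le\sqrt{\mu/50}\;\|u\|.$$
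Hence $\|w\|^2\le\mu^2+\mu/50\le0.03\mu$.

Pick a uniform pair $(i,x)$ with $i\in I$ and $x\in E_i$, and a uniform $j\in I$. Consider the array of points $x+av_i+a'v_j$. Its *rows* have direction $v_i$ and its *columns* have direction $v_j$. The expected fractions of bad rows and bad columns are, respectively,
$$\mathbb E_i\langle1_{E_i},T_I1_{E_i}\rangle/\mu\le0.03\qquad\text{and}\qquad\|w\|^2/\mu\le0.03 .$$
So we can fix a bad line $x+\mathbb Fv_i$ such that, for more than $3/4$ of the $j\in I$, both fractions are less than $1/4$. Call these $j$ *good*.

For good $j$, interpolate $D+1$ rows that are not bad by a polynomial $P_j(a,a')$ of degree at most $D$ in each variable. It agrees with $G$ on every column that is not bad. It therefore agrees with $G$ on every row that is not bad. So it is at distance less than $1/4$ from $G$ on *every* row and *every* column, and on each it is the unique nearest polynomial. In particular, $P_j(a,0)$ does not depend on $j$.

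The fixed line is bad, so it has a point where $G$ differs from $P_j(a,0)$. Change $G$ at that point to agree. For good $j$ this lowers $e_j$ by $1/|V|$. For other $j$ it raises $e_j$ by at most $1/|V|$. The change in (2) is at most $(-|I|/(2N)+1/8)/|V|<0$, a contradiction. ■

## 4 The Reduction

This section proves Theorem 1.2. A standard transformation of linear size lets us assume that each clause has exactly three literals, with repetitions allowed, and that each variable occurs at most nine times. We may also assume that $s$ is large.

First we fit the parameters to $s$. Choose $c$ so that
$$\Big(1+\frac1c\Big)\frac{c+11}{c-1}\le1+\beta .$$
Choose $e_0\ge c$ so that every $q=\ell^{2e}$ with $e\ge e_0$ is sufficiently large. Put $X=\log_\ell(56cs)/(2(c-1))$. Let $\kappa$ be the largest power of $\ell$ not exceeding $X/e_0$, and let $e=\lceil X/\kappa\rceil$. Then $e_0\le e\le\ell e_0$ and $X\le e\kappa\le(1+1/c)X$. Consequently
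$$B^c\ge q^{(c-1)\kappa}\ge56cs,\qquad q^{(c+11)\kappa}=O(s^{1+\beta}).\tag{3}$$
Only finitely many values of $q$ occur, so constants depending on $c$ and $q$ are bounded in terms of $\beta$. The sets $V$ and $[B]^{c+1}$ have polynomial size, so extensions of known functions can be computed in polynomial time.

### 4.1 Placing the Formula on the Grid

**Lemma 4.1** *In polynomial time we can construct a system of $3c+2$ equations in $3c+1$ unknown functions on the grid that is solvable if and only if the formula is satisfiable. Each unknown must be constant on $j$-fibers for one specified $j$. Each equation must hold at every grid point. It has the form $z_1z_2z_3z_4=0$, where each $z_i$ is a known function plus a fixed linear combination of the unknowns.*

**Proof:** Give the variables distinct addresses $(a_1,\dots,a_c)\in[B]^c$ with $a_1\le B/(28c)$. There is room by (3). Each clause will receive a grid point $(r_0,\dots,r_c)$. The *route* from a variable to that clause is the sequence of fibers
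$$(r_0,\dots,r_{j-1},\,*\,,a_{j+1},\dots,a_c),\qquad j=0,\dots,c.$$
The first depends only on the variable. Consecutive fibers meet, and the last contains the point of the clause.

We require that for each $i\in\{1,2,3\}$ and $j\ge1$, the routes of the $i$th literals of different clauses use different $j$-fibers. Place the clauses one at a time. For given $i$ and $j$, at most $9B^j/(28c)$ earlier routes have the same suffix $(a_{j+1},\dots,a_c)$. A random point conflicts with each of them with probability $B^{-j}$. The total probability of a conflict is at most $27/28$, so exhaustive search finds a suitable point.

The unknowns are $\varphi_0$, constant on 0-fibers, and $\varphi_{ij}$ for $1\le i\le3$ and $1\le j\le c$, constant on $j$-fibers. Write $\varphi_{i0}=\varphi_0$. The known functions are as follows.

- $w_{ij}$ is the indicator of the points where the route of an $i$th literal passes from its $(j-1)$-fiber to its $j$-fiber.
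- $w$ is the indicator of the points of clauses.
- At the point of a clause, $\pi_i$ is the value of the variable that makes the $i$th literal true. Elsewhere it is zero.

The equations, padded with factors equal to 1, are
$$\varphi_0(\varphi_0-1)=0,\qquad w_{ij}(\varphi_{ij}-\varphi_{i,j-1})=0,\qquad w\prod_{i=1}^3(\varphi_{ic}-\pi_i)=0 .$$
In any solution, $\varphi_0$ gives a Boolean assignment that is copied along the routes and satisfies every clause. Conversely, write a satisfying assignment along the routes and put zero on unused fibers. ■

### 4.2 Three Local Tests

A *labeling* $F$ gives each $x\in V$ a value for each unknown, and values $Q_1(x),\dots,Q_m(x)$ for each equation. These are at most $(3c+3)m$ field elements.

Divide them among $\Lambda=(3c+3)(c+7)q$ *blocks*. Each block is an element of $Y=\mathbb F^L$, where $L=\lceil\kappa/q\rceil+1$, and has at least one spare coordinate. We write $F(x)=(F_1(x),\dots,F_\Lambda(x))\in Y^\Lambda$.

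A verifier picks $x\in V$ uniformly and performs one of three tests, each with probability $1/3$.

1. **Line test.** Pick $i\in[N]$, a block $b$, and $y\in Y$. Accept if $a\mapsto\langle y,F_b(x+av_i)\rangle$ has degree at most $D$.
2. **Invariance test.** Pick an unknown, with its index $j$, and a nonzero $u\in U_j$. Accept if the unknown has the same value at $x$ and $x+u$.
3. **Equation test.** Pick an equation and replace its known functions by their extensions. Accept if $z_1z_2z_3z_4=\sum_i g_i(x)Q_i(x)$ at $x$.

**Lemma 4.2** *If the formula is satisfiable, some labeling of degree at most $D$, with every $F_b(x)\ne0$, is always accepted. Otherwise every labeling is rejected with probability at least $\rho=1/(2000\Lambda q)$.*

**Proof:** For the first claim, extend a solution of the system and take the $Q_i$ from Lemma 3.3. Set all spare coordinates to 1.

Now suppose $F$ is rejected with probability less than $\rho$. On a bad line the line test rejects with probability at least $1/(2\Lambda)$. So at most a fraction $6\Lambda\rho\le1/(200q)$ of lines are bad. Lemma 3.5 gives a labeling $G$ within distance $48\Lambda\rho$ of $F$, of degree at most $D$ along some $I$ with $|I|\ge N/2$. Each of the other two tests rejects $G$ with probability at most
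$$3\rho+96\Lambda\rho<\frac1{4(3c+2)}.$$

For each unknown, the translations in $U_j$ that preserve its values under $G$ form a subgroup. If the subgroup were proper, at least half of the nonzero translations would lie outside it. By Lemma 3.4 each of these would fail at half the points or more. This contradicts the bound above, so every invariance holds exactly.

The difference of the two sides of an equation has degree at most $4D$ along $I$. By Lemma 3.4 it too vanishes identically. Since the $g_i$ vanish on the grid, the restriction of $G$ to the grid solves the system of Lemma 4.1. ■

Next we expand the tests in characters. Once its random choices are fixed, a test looks at distinct points $x_p$, at most $q$ of them. Its acceptance indicator is a linear combination of functions $\prod_p\chi(\langle y^p,F(x_p)\rangle)$ with $y^p\in Y^\Lambda$:

- For the line test, average over the linear relations satisfied by the values of polynomials of degree at most $D$.
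- For the invariance test, average over the scalar multiples of the difference.
- For the equation test, use the Fourier expansion of the fixed predicate $z_0=z_1z_2z_3z_4$ on $\mathbb F^5$. Each $z_i$ is affine in $F(x)$. The constant parts change only the signs of the coefficients.

In each case the absolute values of the coefficients do not depend on $x$, and their sum lies between 1 and $q^5$. Sample a test and a character with probability proportional to the absolute value of the coefficient, and let $\theta$ be its sign. For a constant $W\in[1,q^5]$, the expression
$$\mathrm{Val}(\psi)=W\cdot\mathbb E\Big[\theta\prod_p\psi(x_p,y^p)\Big]\tag{4}$$
equals the acceptance probability of $F$ when $\psi(x,y)=\chi(\langle y,F(x)\rangle)$.

Given the type of test, each $x_p$ is uniform in $V$. After clearing denominators, the expectation in (4) is an average over an explicit list of $O(|V|Nq^{2\kappa})$ entries.

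**Lemma 4.3** *Suppose the formula is unsatisfiable and $\psi(x,y)=\sum_z\alpha_{x,z}\chi(\langle y,z\rangle)$, where $\sum_z|\alpha_{x,z}|\le1$ for every $x$. Then $\mathrm{Val}(\psi)\le1-\rho$.*

**Proof:** By multilinearity, a fixed choice of the verifier contributes $\sum\prod_p\alpha_{x_p,z_p}$, where the sum is over the tuples of labels $(z_p)$ that it accepts.

Label the points independently, giving $x$ the label $z$ with probability at least $|\alpha_{x,z}|$. The points of a test are distinct, so its contribution is at most the probability that it accepts this labeling. Now apply Lemma 4.2. ■

### 4.3 Making the Queries Mix

Our Boolean variables are indexed by $\Omega=[\Lambda]\times V\times Y$. For $\sigma:\Omega\to\{\pm1\}$, let $\bar\sigma_b$ be its mean on block $b$, and let $\bar\sigma$ be its overall mean.

When the formula is satisfiable, the *intended* assignment is $\sigma(b,x,y)=\chi(\langle y,F_b(x)\rangle)$, with $F$ from Lemma 4.2. It has $\bar\sigma_b=0$ for every $b$.

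Put $\delta=\rho/W$ and $\tau_0=\Lambda q^2$. Let $r$ be the least integer for which
$$\eta=100^{-r}\le\frac{\delta}{10\tau_0^2}.$$
Then $r=O(\log q)$ and $D=O(q^{1-1/c})$, with constants depending only on $c$. So $t=2rD+2$ is less than $q$ when $q$ is large. Fix distinct nonzero $a_1,\dots,a_t\in\mathbb F$.

A *probe* of $(b,x,y)$ is generated as follows.

1. Let $v$ be the sum of $r$ independent vectors, each a uniform scalar multiple of a uniform $v_i$.
2. Choose $y_1,\dots,y_t\in Y$ uniformly, subject to $\sum_lP(a_l)y_l=P(0)y$ for all polynomials $P$ of degree at most $rD$.
3. Output the positions $(b,x+a_lv,y_l)$ for $l=1,\dots,t$.

The *value* of the probe is the product of $\sigma$ over these positions.

In step 2, any $rD+1$ of the $y_l$ can be chosen freely, and they determine the rest. In particular, any two are independent and uniform. All probes can be generated from one set of *seeds*, of size $(Nq)^rq^{L(rD+1)}=O(N^rq^\kappa)$.

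**Lemma 4.4 (Probes)**

*(a) For the intended assignment, every probe of $(b,x,y)$ has value $\sigma(b,x,y)$.*

*(b) For any assignment, let $\psi_b(x,y)$ be the expected value of a probe. As a function of $y$, it has Fourier coefficients whose absolute values sum to at most 1.*

*(c) Fix blocks $b,b'$. Let $(x,y,x',y')$ have any distribution in which $x$ and $x'$ are each uniform. For two different indices $l$ of one probe of $(b,x,y)$, the expected product of $\sigma$ is within $\eta$ of $\bar\sigma_b^2$. For one index from each of two independent probes of $(b,x,y)$ and $(b',x',y')$, it is within $\eta$ of $\bar\sigma_b\bar\sigma_{b'}$.*

**Proof:** (a) The function $F_b(x+\sum_j\lambda_jv_{i_j})$ has degree at most $D$ in each of $\lambda_1,\dots,\lambda_r$. So $a\mapsto F_b(x+av)$ has degree at most $rD$. Therefore $\sum_l\langle y_l,F_b(x+a_lv)\rangle=\langle y,F_b(x)\rangle$.

(b) Fix $v$, and let $\hat\sigma_l$ be the Fourier transform of $\sigma(b,x+a_lv,\cdot)$. Averaging over the $y_l$ gives
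$$\sum_P\chi(\langle y,P(0)\rangle)\prod_{l=1}^t\hat\sigma_l(P(a_l)),$$
where $P$ ranges over $Y$-valued polynomials of degree at most $rD$.

Such polynomials correspond bijectively to their values on either half of the points $a_l$. Split the product into these halves. The Cauchy–Schwarz inequality and Parseval's identity give $\sum_P\prod_l|\hat\sigma_l(P(a_l))|\le1$. Now average over $v$.

(c) Let $u_b(x)=\mathbb E_y\sigma(b,x,y)$ and $T=T_{[N]}$. Every nonzero multiple of $v$ has the same distribution as $v$. So the two expectations are
$$\langle u_b,T^ru_b\rangle\qquad\text{and}\qquad\mathbb E\big[(T^ru_b)(x)\,(T^ru_{b'})(x')\big].$$
The function $T^ru_b-\bar\sigma_b$ has mean zero and norm at most $\eta$. Both claims follow. ■

Take an entry of the list (4). For every point $x_p$ and *every* block $b$, probe $(b,x_p,y^p_b)$, even if $y^p_b=0$. Concatenating the probes gives a signed tuple $(\theta;\omega_1,\dots,\omega_\tau)$ of positions, with $\tau\le\tau_0$. Each block occurs equally often in the tuple.

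Independent seeds for these probes would produce too many tuples. Instead we take the seeds from a stationary random walk on a constant-degree expander on the seed set. We choose the expander so that its normalized nontrivial eigenvalues have absolute value at most $\eta$.

Consider a product of functions of the individual seeds, each bounded by 1. Replacing one step of the walk by an independent choice changes its expectation by at most $\eta$, because the two transition operators differ by at most $\eta$ in norm. So the error is at most $q\Lambda\eta$ for the product over all the probes. For a product involving only two probes it is at most $\eta$.

Enumerating all entries and all walks of $q\Lambda$ steps gives a list of $M$ tuples, where
$$|\Omega|\le M=O(|V|N^{r+1}q^{3\kappa})=O(q^{(c+11)\kappa})=O(s^{1+\beta}).$$
Each position of a random tuple is uniform in its block. So all elements of $\Omega$ occur equally often in the list. Define, averaging over the list,
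$$\Psi(\sigma)=\mathbb E\Big[\theta\prod_l\sigma(\omega_l)+\frac12\sum_{l\ne l'}\sigma(\omega_l)\sigma(\omega_{l'})\Big],\tag{5}$$
where the second sum is over ordered pairs.

**Lemma 4.5** *If the formula is satisfiable, some $\sigma$ with $\bar\sigma=0$ has $\Psi(\sigma)\ge1/W-\delta/10$. Otherwise every $\sigma$ with $\bar\sigma^2\le\delta/(5\tau_0^2)$ has $\Psi(\sigma)\le1/W-7\delta/10$.*

**Proof:** Condition on the type of test, and let $b(l)$ be the block of $\omega_l$. By Lemma 4.4(c) and the estimate for walks, the second term of (5) has expectation within $\tau_0^2\eta\le\delta/10$ of
$$\frac12\sum_{l\ne l'}\bar\sigma_{b(l)}\bar\sigma_{b(l')}=\frac12\Big(\tau^2\bar\sigma^2-\sum_l\bar\sigma_{b(l)}^2\Big).$$
This is zero for the intended assignment. It is at most $\delta/10$ whenever $\bar\sigma^2\le\delta/(5\tau_0^2)$.

For the intended assignment, the first term of (5) equals $1/W$ by Lemma 4.4(a). For any assignment, it is within $q\Lambda\eta\le\delta/10$ of $\mathrm{Val}(\psi)/W$, where $\psi(x,y)=\prod_b\psi_b(x,y_b)$. If the formula is unsatisfiable, Lemmas 4.4(b) and 4.3 give $\mathrm{Val}(\psi)/W\le1/W-\delta$. ■

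### 4.4 From Parities to Cuts

We build a multigraph $\mathcal H$ on $\Omega$, two *terminals*, and some *auxiliary* vertices. Think of a cut as an assignment of signs. For now the terminals have signs $+1$ and $-1$.

For one tuple, put $z=\sum_l\sigma(\omega_l)\in\{-\tau,-\tau+2,\dots,\tau\}$. Its contribution to (5) is
$$\phi(z)=\theta(-1)^{(\tau-z)/2}+\tfrac12(z^2-\tau).$$
Every second difference $\phi(z+2)-2\phi(z)+\phi(z-2)$ is 0 or 8. Let $J$ be the set of interior points where it is 8. The function $|z-j|$ has second difference 4 at $j$ and 0 elsewhere. Hence
$$\phi(z)=\alpha_0+\alpha_1z+2\sum_{j\in J}|z-j|$$
for constants $\alpha_0,\alpha_1$. The first differences of $\phi$ are even, so $\alpha_1$ is an integer.

Add the following edges for this tuple.

- Join each $\omega_l$ by $|\alpha_1|$ edges to the terminal with the sign of $\alpha_1$. Of these edges, $(|\alpha_1|\tau-\alpha_1z)/2$ are cut.
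- For each $j\in J$, add an auxiliary vertex. Join it by two edges to each $\omega_l$, and by $2|j|$ edges to the terminal with the sign of $-j$. When the auxiliary vertex is placed optimally, $\tau+|j|-|z-j|$ of these edges are cut.

The tuple thus contributes a known constant minus $\phi(z)/2$ to the cut. So the smallest cut of $\mathcal H$ extending $\sigma$ has value
$$C_0-\tfrac12M\Psi(\sigma),\tag{6}$$
for a known $C_0=O(M)$.

The multigraph has $O(M)$ edges and $O(M)$ auxiliary vertices. Auxiliary vertices have bounded degree, and vertices of $\Omega$ have degree $O(M/|\Omega|)$. Finally, add one isolated auxiliary vertex for each existing auxiliary vertex.

### 4.5 A Regular Graph

Replace each vertex of $\mathcal H$ by a *cloud*, a 16-regular expander of even order. By the eigenvalue bound, a set of $a$ vertices forming at most half of a cloud has at least $4a$ edges to the rest of it. The sizes are:

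- a common large constant for the auxiliary vertices;
- $R$ for each vertex of $\Omega$;
- $R|\Omega|$ for each terminal.

Here $R=2\lceil C_1M/|\Omega|\rceil$, and the large constant $C_1$ is chosen last. We make each cloud at least four times as large as the degree of its vertex. A maximal matching in the cloud then has at least as many edges as that degree.

For each edge of $\mathcal H$, take an unused matching edge from each of the two clouds, say $uv$ and $u'v'$. Replace them by $uu'$ and $vv'$. The resulting graph $G$ is simple and 16-regular, with $n=\Theta(M)$ vertices.

A cut that splits no cloud has twice the value of the corresponding cut of $\mathcal H$. Suppose a cloud has $a$ vertices on its minority side. At least $3a$ of its remaining internal edges are cut, and these vertices have at most $a$ external edges. Moving them to the majority side therefore lowers the cut by at least $2a$.

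**Proof of Theorem 1.2:** Put $K=2C_0-M(1/W-\delta/10)$.

If the formula is satisfiable, take $\sigma$ from Lemma 4.5 and extend it optimally. It splits $\Omega$ evenly and separates the terminals. Place the isolated auxiliary vertices so that the auxiliary vertices also split evenly. By (6), this gives a bisection of $G$ of value at most $K$.

Now suppose that the formula is unsatisfiable and some bisection has value less than $K+\delta M/2$. Move the minority of every cloud to its majority side. This does not increase the value. It moves $O(M)$ vertices, and the auxiliary clouds contain $O(M)$ vertices, with constants independent of $C_1$.

If both terminal clouds were now on one side, the sides would differ in size by at least $R|\Omega|-O(M)$. For large $C_1$ this is impossible. So the terminals are separated, and we name the sides by their signs.

The resulting assignment $\sigma$ to $\Omega$ satisfies $|\bar\sigma|\,R|\Omega|=O(M)$. For large $C_1$ this gives $\bar\sigma^2\le\delta/(5\tau_0^2)$. By Lemma 4.5 and (6), the value is at least $K+0.6\,\delta M$, a contradiction.

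Since $n=\Theta(M)=O(s^{1+\beta})$, the gap $\delta M/2$ is at least $\gamma n$ for some $\gamma>0$ depending only on $\beta$. ■

## 5 Applications

We now prove Theorem 1.4. Write $\mathrm{bis}(G)$ for the value of a minimum bisection.

### 5.1 Raising the Degree

Let $G$ be 16-regular on $n_0$ vertices. Replace each vertex by $w$ copies and each edge by a complete bipartite graph. The result $G_w$ is $16w$-regular, and
$$w^2\big(\mathrm{bis}(G)-8\sqrt{n_0}\big)\le\mathrm{bis}(G_w)\le w^2\,\mathrm{bis}(G).\tag{7}$$
The upper bound is clear. For the lower bound, take a bisection of $G_w$, and let $x_u$ be the fraction of the copies of $u$ on one side. Its value is $w^2f(x)$, where $f$ is the function of Section 2 for $G$.

Round the $x_u$ independently. The expected cut is $f(x)$. The expected number of vertices that must move to restore balance is at most $\sqrt{n_0}/2$, and each move costs at most 16. This proves (7).

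### 5.2 DENSE-$k$-SUBGRAPH and SEPARATOR

Let $G$ be $\Delta$-regular on $n\ge16\Delta$ vertices, with $n$ even. The largest number of edges spanned by $n/2$ vertices is
$$\Delta n/4-\mathrm{bis}(G)/2.\tag{8}$$

For SEPARATOR, add a clique on $n/2$ new vertices. Join each old vertex to $\Delta$ new ones, so that each new vertex has $2\Delta$ old neighbors. We claim that the minimum separator has value
$$\mathrm{bis}(G)+\Delta n/2.\tag{9}$$
Separating one side of a minimum bisection from everything else achieves this value.

Conversely, take any separator. Let $S$ be a side containing $a\le n/4$ vertices of the clique. Moving them out of $S$ saves at least $an/4-2\Delta a\ge2\Delta a$. Now $S$ consists of at least $n/2-a$ old vertices, and the value is $\Delta|S|$ plus the cut of $S$ in $G$.

Adding an old vertex to $S$ costs at most $2\Delta$, and removing one never increases the value. So we reach $|S|=n/2$ without exceeding the original value. This proves (9).

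### 5.3 The Lower Bounds

**Proof of Theorem 1.4:** Apply Theorem 1.2 with $\beta/2$ to obtain a graph $G$ on $n_0=O(s^{1+\beta/2})$ vertices. By (7), (8) and (9), each $w\ge1$ yields instances of all three problems. Their objective values are $O(w^2n_0)$. For large $n_0$, the satisfiable and unsatisfiable cases are separated by a known gap of $\Omega(\gamma w^2n_0)$. So a $(1+\epsilon)$-approximation decides the formula, for some $\epsilon>0$ depending only on $\beta$.

For (a), take $w=1$. The assumed algorithm decides 3SAT in time $2^{O(s^{(1+\beta/2)(1-\beta)})}$.

For (b), take $w=2^{\lceil n_0^{1/(1+\beta)}\rceil}$. Each instance has $n$ vertices, with $wn_0\le n\le\frac32wn_0$, and minimum degree $d\ge16w$. Thus $n/d\le n_0\le(\log_2n)^{1+\beta}$. Time polynomial in $n$ is $2^{O(s^{(1+\beta/2)/(1+\beta)})}$.

In both cases the exponent of $s$ is less than 1, contrary to Hypothesis 1.3. ■

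The reductions are deterministic. So the deterministic form of the hypothesis gives the same bounds for deterministic algorithms.

## 6 Conclusion

Under the Satisfiability Hypothesis, no method gives a PTAS for BISECTION or SEPARATOR at a substantially lower minimum degree than exhaustive sampling does. A window of $(\log n)^{o(1)}$ in the degree remains open.

Our gap $\gamma$ is tiny, and it shrinks with $\beta$, because a shorter encoding needs a larger field and longer parity constraints. We do not know whether one fixed approximation ratio requires time $2^{n^{1-o(1)}}$. Nor does our reduction say how much time large constant ratios require.
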